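# Pure Exploration under Unknown Mediators: Optimal in Expectation, as Slow as the Worst Mediator in the Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best-arm identification under mediators' feedback, the learner reaches the arms only by querying one of $E$ mediators, each of which plays a fixed stochastic policy. As the risk $\delta$ vanishes, the optimal expected sample complexity is $T^*\log(1/\delta)$ whether or not the policies are known. We show that this equivalence cannot be strengthened to high-probability guarantees, and we determine the gap. With known policies, an asymptotically optimal strategy can stop within essentially $T^*\log(1/\delta)$ steps, except with probability polynomially small in $\delta$. With unknown policies, the best constant in this statement is a different quantity $T^\dagger$, which we characterize on every Gaussian instance. When all policies have full support, $T^\dagger$ is the characteristic time of the *worst single mediator*. On these instances, every asymptotically optimal strategy also has the worst exponential moments that any sampling rule can produce with likelihood-ratio stopping. Finally, we show that a strategy can be within a factor $\alpha$ of optimal in expectation, and within a factor $\gamma$ of optimal with probability $1-\delta$, if and only if $\max\{1/\alpha,1/\gamma\}+(E-1)/\gamma\le 1$.

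## 1 Introduction

In fixed-confidence best-arm identification (BAI), a learner samples the arms of a stochastic bandit until it can name the best one with error probability at most $\delta$ (Even-Dar et al., 2002). Poiani et al. (2023) and Reddy et al. (2023) introduced a version in which the learner selects a *mediator*, such as a behavioral policy or a human expert. The mediator draws an arm from its own distribution and reports both the arm and the reward. A central finding of Poiani et al. is that ignorance of these distributions is asymptotically free: the same characteristic time $T^*$ is attained, almost surely and in expectation, with known and with unknown policies.

Neither guarantee says how unlikely a slow run is. Two natural strengthenings would.

- **High-Probability Guarantees.** Much of the BAI literature bounds the stopping time with probability $1-\delta$. A weaker request is to stop near $T^*\log(1/\delta)$ with probability $1-\delta^c$, for some $c>0$.
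- **Risk-Sensitive Guarantees.** A learner who is averse to long experiments may control the exponential moments of the stopping time.

We prove that, under both criteria, unknown policies have a first-order cost. The cause is specific to mediators. An asymptotically optimal strategy can spend only $o(\log(1/\delta))$ queries on a mediator that looks useless. A useful mediator looks useless for that long with probability $\delta^{o(1)}$. The remaining mediators may still cover all arms, so nothing that the learner observes afterwards reveals the mistake.

We turn this observation into an instance-wise lower bound (Theorem 1) and match it (Theorem 4). For policies with full support, we show that asymptotic optimality forces the worst possible exponential moments (Theorem 3). We then find exactly how much expected performance must be given up to obtain a high-probability guarantee (Theorem 5). Related works are discussed in Appendix A, and all proofs are in Appendix C.

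## 2 Preliminaries and Backgrounds

### 2.1 Fixed-Confidence Best-Arm Identification

There are $K\ge2$ arms with unit-variance Gaussian rewards and means $\mu\in\mathbb R^K$. We write $\Sigma_K$ for the simplex and $L=\log(1/\delta)$. Asymptotic notation refers to $\delta\to0$ with the instance fixed.

Suppose that $\mu$ has a unique best arm $b=a^*(\mu)$. Let $\mathrm{Alt}(\mu)$ be the set of mean vectors whose best arm is unique and differs from $b$. The information carried by arm counts $w\in\mathbb R_+^K$ is (Garivier and Kaufmann, 2016)

$$
\begin{aligned}
g(\mu,w)&=\inf_{\lambda\in \mathrm{Alt}(\mu)}\sum_a w_a\frac{(\mu_a-\lambda_a)^2}{2}\\
&=\min_{a\ne b}\min_{z\in\mathbb R}\frac{w_a(\mu_a-z)^2+w_b(\mu_b-z)^2}{2}
=\min_{a\ne b}\frac{w_aw_b}{w_a+w_b}\frac{(\mu_b-\mu_a)^2}{2},
\end{aligned}\tag{1}
$$

with $0/0=0$. If the best arm is not unique, we set $g=0$. The function $g$ is jointly continuous. In $w$, it is nondecreasing, concave and positively homogeneous, and hence superadditive.

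### 2.2 Best-Arm Identification under Mediators' Feedback

A *model* is a pair $\nu=(\mu,\pi)$ with $\pi=(\pi_e)_{e=1}^E\in(\Sigma_K)^E$. At each step, the learner selects a mediator $e$ and observes an arm $A\sim\pi_e$ and a reward drawn from $\mathcal N(\mu_A,1)$. The vector $N(t)=(N_e(t))_e$ counts the queries up to time $t$.

A set $S\subseteq[E]$ is *covering* if every arm has positive probability under some mediator in $S$. As in Poiani et al. (2023), an *instance* is a model with a unique best arm for which $[E]$ is covering. We denote the set of instances by $\mathcal I$. An instance is *positive* if $\pi_e(a)>0$ for all $e$ and $a$.

For $n\in\mathbb R_+^E$, let $|n|=\sum_en_e$ and $n\pi=\sum_en_e\pi_e$. Define

$$
G(\nu)=\max_{\omega\in\Sigma_E}g(\mu,\omega\pi),\qquad T^*(\nu)=1/G(\nu).
$$

The function $G$ is continuous, and it is positive exactly on $\mathcal I$. We write $T^*(\mu,\pi_S)$ for the characteristic time when only the mediators in $S$ are available. The *oracle plans* of $\nu\in\mathcal I$ are its oracle weights multiplied by $T^*(\nu)$. They form the compact convex set

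$$
\mathcal P(\nu)=\{n\in\mathbb R_+^E:\ |n|=T^*(\nu),\ g(\mu,n\pi)\ge1\}.
$$

A *strategy* specifies, for each $\delta$, a possibly randomized sampling rule, a stopping time $\tau$ and a recommendation $\hat a$. Unless we say that the policies are known, it has access to neither $\mu$ nor $\pi$. For the analysis, we let sampling continue after $\tau$.

A strategy is *correct* if $\mathbb P_\nu(\tau<\infty,\hat a\ne a^*(\mu))\le\delta$ for all $\delta$ and all $\nu\in\mathcal I$. It is *$\alpha$-optimal* if it is correct and

$$
\limsup_{\delta\to0}\mathbb E_\nu[\tau]/L\le\alpha T^*(\nu)\qquad\text{for all }\nu\in\mathcal I .
$$

It is *asymptotically optimal* if this holds with $\alpha=1$. The upper bounds of Poiani et al. are stated with a factor $\alpha>1$ arbitrarily close to one. That factor comes from the threshold $\log(Ct^\alpha/\delta)$, which is in fact $(1+o(1))L$ at the relevant times $t=O(L)$. We treat both $\alpha=1$ and $\alpha>1$.

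Let $\hat\nu(t)=(\hat\mu(t),\hat\pi(t))$ be the empirical model. Unseen arms get mean zero, and unqueried mediators get the uniform policy. We use the following Generalized Likelihood Ratio (GLR) rule. With $d=EK+E+2K$, it stops at the first $t\ge1$ such that

$$
Z(t):=g\big(\hat\mu(t),N(t)\hat\pi(t)\big)\ \ge\ \beta(t):=\Big(1+\frac1t\Big)\big(L+(d+2)\log(t+1)\big),\tag{2}
$$

and it recommends the empirically best arm. This rule is correct under every sampling rule (Lemma 11).

### 2.3 High-Probability Sample Complexity

For a given strategy and $c>0$, let

$$
Q_c(\nu)=\inf\big\{x>0:\ \mathbb P_\nu(\tau>xL)\le\delta^c\text{ for all sufficiently small }\delta\big\},
$$

and let $Q_0(\nu)=\inf_{c>0}Q_c(\nu)$. Thus $Q_1$ is the leading constant of the usual high-probability sample complexity. The constant $Q_0$ marks the point beyond which slow runs have polynomially small probability. Every correct strategy satisfies $T^*\le Q_0\le Q_1$, even if the policies are known (Lemma 7).

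## 3 On the Statistical Complexity

This section bounds the upper tail of every asymptotically optimal strategy from below. The KL divergence between the observations of mediator $e$ under two models is

$$
D_e(\nu',\nu)=\mathrm{KL}(\pi'_e\,\|\,\pi_e)+\sum_a\pi'_e(a)\frac{(\mu'_a-\mu_a)^2}{2}.
$$

We write $\nu'\ll\nu$ if $\pi_e(a)=0$ implies $\pi'_e(a)=0$. For instances $\nu'\ll\nu$, let

$$
C(\nu',\nu)=\max_{n\in\mathcal P(\nu')}\sum_en_eD_e(\nu',\nu).
$$

When $C(\nu',\nu)=0$, the instance $\nu'$ is *self-confirming*: a learner who believes $\nu'$ and follows one of its oracle plans sees, under $\nu$, exactly the data it expects. We consider the slowest instances that are nearly self-confirming:

$$
T^\dagger(\nu)=\lim_{c\downarrow0}\ \sup\big\{T^*(\nu'):\ \nu'\in\mathcal I,\ \nu'\ll\nu,\ C(\nu',\nu)\le c\big\}.\tag{3}
$$

**Theorem 1.** *For every asymptotically optimal strategy, every $\nu\in\mathcal I$ and every $0<x<T^\dagger(\nu)$,*

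$$
\mathbb P_\nu(\tau>xL)=\delta^{o(1)}.
$$

*In particular, $Q_1(\nu)\ge Q_0(\nu)\ge T^\dagger(\nu)$.*

The theorem places no restriction on the sampling or stopping rule. Choosing $\nu'=\nu$ in (3) gives $T^\dagger\ge T^*$. The next result describes how much larger $T^\dagger$ is.

**Proposition 2.** *For every $\nu\in\mathcal I$, there is a covering set $S$ with $T^\dagger(\nu)=T^*(\mu,\pi_S)$. If $\nu$ is positive, then*

$$
T^\dagger(\nu)=\max_{e\in[E]}T^*(\mu,\pi_{\{e\}}).
$$

In classical BAI, and whenever the arms are partitioned among the mediators, the only covering set is $[E]$, so $T^\dagger=T^*$. The gap therefore requires overlapping mediators. On positive instances, the mean is governed by the best mixture of mediators, while the tail is governed by the worst single one. Adding a poor mediator never increases $T^*$, but it can increase $T^\dagger$ without bound.

### 3.1 Comparison with Known Policies

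Take $K=E=2$, $\mu=(1,0)$, $\pi_1=(\frac12,\frac12)$ and $\pi_2=(1-q,q)$, with $0<q<\frac12$. Then $T^*=8$, and the following bounds hold.

| Strategy | Policies | High-probability constant $Q_1$ |
|---|---|---|
| Always query mediator 1 (asymptotically optimal for this $\pi$) | known | at most $32$ |
| Alternate between the mediators | unknown | at most $64$ |
| Any asymptotically optimal strategy | unknown | at least $2/(q(1-q))$ |

As $q\to0$, every asymptotically optimal strategy for unknown policies becomes arbitrarily worse than alternation.

### 3.2 Comparison with Arbitrary Sampling Rules

On positive instances, the reduction to the worst mediator extends to exponential moments. For $s>0$, define

$$
\Lambda_e(s)=\sup_{\nu':\,g(\mu',\pi'_e)>0}\frac{s-D_e(\nu',\nu)}{g(\mu',\pi'_e)},\qquad \Lambda(s)=\max_e\Lambda_e(s),
$$

and let $s_\infty=\sup\{s:\Lambda(s)<\infty\}$.

**Theorem 3.** *Let $\nu$ be positive. Then $s_\infty>0$, and the following hold.*

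*(a) Every sampling rule, combined with (2), satisfies $Q_0(\nu)\le T^\dagger(\nu)$ and*

$$
\limsup_{\delta\to0}\frac1L\log\mathbb E_\nu[e^{s\tau}]\le\Lambda(s)\qquad\text{for }0<s<s_\infty .
$$

*(b) Every asymptotically optimal strategy, whatever its stopping rule, satisfies*

$$
\liminf_{\delta\to0}\frac1L\log\mathbb E_\nu[e^{s\tau}]\ge\Lambda(s)\qquad\text{for all }s>0.
$$

Applied with a single mediator, the theorem shows that $\Lambda_e(s)$ is the exact exponent of the strategy that always queries $e$. Hence every asymptotically optimal strategy that uses (2) has the same exponent as always querying the mediator that is worst for the given $s$. By part (a), even a sampling rule that knows $\nu$ and tries to delay stopping cannot produce a larger exponent.

## 4 Audit and Stop under Mediators' Feedback

We now give a strategy that matches Theorem 1. It checks an estimated plan using only queries that the plan would make anyway, up to $o(L)$. The strategy has a parameter $\eta>0$. Let $m=\lceil\sqrt L\rceil$ and $\epsilon_L=L^{-1/8}$.

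For $\nu'\in\mathcal I$ and each $e$, choose a plan in $\mathcal P(\nu')$ that maximizes $n_e$, breaking ties lexicographically. Let $\bar n(\nu')\in\mathcal P(\nu')$ be the average of these $E$ plans. Every $n\in\mathcal P(\nu')$ then satisfies

$$
n\le E\,\bar n(\nu')\quad\text{coordinatewise}.\tag{4}
$$

To *track* $\omega\in\Sigma_E$ means to query, at each step, a minimizer of $N_e(t)/\omega_e$ among the mediators with $\omega_e>0$.

**Sampling Rule.** Each empirical model below is computed from its own batch only.

1. *Pilot.* Query each mediator $m$ times and obtain $\nu^{\rm p}$. If $\nu^{\rm p}\notin\mathcal I$, go to step 4. Otherwise, let $\bar n=\bar n(\nu^{\rm p})$.
2. *Audit.* Query each mediator $e$ a further $\lceil L\min\{\bar n_e,\eta\}\rceil+m$ times and obtain $\nu^{\rm a}$. The audit passes if $\|\mu^{\rm p}-\mu^{\rm a}\|_\infty\le\epsilon_L$ and $\pi^{\rm p}\le(1+\epsilon_L)\pi^{\rm a}$ entrywise.
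3. *Commit.* If the audit passes, track $\bar n/|\bar n|$ from then on. Otherwise, go to step 4.
4. *Repair.* Query each mediator $\lceil\eta L\rceil$ times and obtain $\nu^{\rm r}$. Then track a maximizer of $\omega\mapsto g(\mu^{\rm r},\omega\pi^{\rm r})$.

After time $\lceil L^2\rceil$, these instructions are replaced by round robin.

**Stopping Rule and Recommendation.** We apply (2) to all the data.

### 4.1 Theoretical Results

**Theorem 4.** *For every $\eta>0$, Audit and Stop is asymptotically optimal, and every $\nu\in\mathcal I$ satisfies*

$$
Q_0(\nu)\le\max\{T^\dagger(\nu),\ T^*(\nu)+2E\eta\}.
$$

*If the policies are known and $\pi^{\rm p}$ is replaced by $\pi$, it remains asymptotically optimal and satisfies $Q_0(\nu)\le T^*(\nu)+2E\eta$.*

Together with Theorem 1, this gives the exact value of knowing the policies on every instance:

$$
\inf_{\text{asymptotically optimal strategies}}Q_0(\nu)=
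\begin{cases}T^*(\nu)&\text{with known policies},\\ T^\dagger(\nu)&\text{with unknown policies}.\end{cases}
$$

We next ask what can be gained by relaxing asymptotic optimality. Let $Q_1^*(\nu)$ be the infimum of $Q_1(\nu)$ over all correct strategies, including those whose sampling rule is tailored to $\nu$.

**Theorem 5.** *Let $K,E\ge2$ and $\alpha,\gamma\in[1,\infty)$. There is an $\alpha$-optimal strategy with $Q_1(\nu)\le\gamma Q_1^*(\nu)$ for all $\nu\in\mathcal I$ if and only if*

$$
\max\Big\{\frac1\alpha,\frac1\gamma\Big\}+\frac{E-1}{\gamma}\le1.\tag{5}
$$

For $1<\alpha\le E$, the best high-probability factor is therefore $\gamma=(E-1)\alpha/(\alpha-1)$. No finite factor is possible at $\alpha=1$. The optimum is attained by giving every mediator a share of at least $1/\gamma$ of the queries.

## Appendix A: Related Works

**Mediators' Feedback.** The model, the constant $T^*$ and its attainability with unknown policies are due to Poiani et al. (2023) and Reddy et al. (2023). The latter also prove a high-probability bound when the arms are partitioned among the mediators, a case in which $T^\dagger=T^*$. Shahverdikondori et al. (2025) and Abouei et al. (2026) use the same feedback to identify the best *mediator*. There the answer depends on $\pi$, so unknown policies enter the characteristic time itself. In our problem the answer does not depend on $\pi$, and the first-order separation appears only in the tail.

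**Best-Arm Identification.** We use the change of measure of Kaufmann et al. (2016) and the GLR and tracking framework of Garivier and Kaufmann (2016). Committing to a design after a short pilot goes back to Kiefer and Sacks (1963). Degenne et al. (2019) and Poiani et al. (2025) give finite-confidence bounds on expected stopping times. Balagopalan et al. (2025) obtain exponential tails with direct access to the arms, with sample complexity optimal up to logarithmic factors. Our lower bounds concern what is forced by attaining the exact leading constant.

**Fragility of Optimal Algorithms.** The closest idea is that of Fan and Glynn (2021), who show that regret-optimal bandit algorithms have heavy-tailed regret. Like them, we invoke optimality on a second instance and transfer its typical behavior by a change of measure. Komiyama et al. (2022) show that fixed-confidence optimal allocations can be arbitrarily poor under a fixed budget. Li and Wan (2026) show that, in many scenarios, attaining rate-optimal allocations rules out exponential decay of the selection error, and that a constant share of uniform exploration restores it. These works assume direct access to the arms and concern regret or error probabilities. Our contributions are the exact stopping-time quantities $T^\dagger$ and $\Lambda$, the separation between known and unknown policies, and the frontier (5). The term "self-confirming" is borrowed from Fudenberg and Levine (1993).

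## Appendix B: Further Analysis on the Statistical Complexity

### On the Probability of Slow Runs

The $o(1)$ in Theorem 1 is controlled by the second-order term of the expected sample complexity.

**Proposition 6.** *Let $r(L)\ge1$. Suppose that a correct strategy satisfies $\mathbb E_{\nu'}[\tau]\le T^*(\nu')L+O(r(L))$ on every positive instance $\nu'$. Then, for every positive $\nu$ and $0<x<T^\dagger(\nu)$,*

$$
\mathbb P_\nu(\tau>xL)\ge\exp(-O(r(L))).
$$

For example, a remainder of order $\log\log(1/\delta)$ would force slow runs to have probability at least a negative power of $\log(1/\delta)$.

### On the Scope of the Results

All results are for unit-variance Gaussian rewards and $\delta\to0$. For asymptotically optimal strategies, we determine the best $Q_0$ on every instance, but we only bound $Q_1$ from below. Theorem 5 is a worst-case statement, and its hard instances have large gaps and a rarely played arm.

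## Appendix C: Proofs and Derivations

We repeatedly use the following consequence of Pinsker's inequality:

$$
D_e(\nu^j,\nu)\to0\ \Longrightarrow\ \pi^j_e\to\pi_e,\ \text{ and }\mu^j_a\to\mu_a\text{ whenever }\pi_e(a)>0.\tag{6}
$$

### Statistical Complexity

Let $t$ be an integer and $\sigma=\min\{\tau,t\}$. By the chain rule, the KL divergence between the laws of the history up to $\sigma$ under $\nu'$ and under $\nu$ is $\sum_e\mathbb E_{\nu'}[N_e(\sigma)]D_e(\nu',\nu)$. Data processing (Kaufmann et al., 2016, Lemma 1) then gives, for every event $B$ determined by that history,

$$
\sum_e\mathbb E_{\nu'}[N_e(\sigma)]D_e(\nu',\nu)\ \ge\ \mathbb P_{\nu'}(B)\log\frac1{\mathbb P_\nu(B)}-\log2.\tag{7}
$$

**Lemma 7.** *For every correct strategy, with known or unknown policies, and every $\nu'\in\mathcal I$:*

*(a) $g(\mu',\mathbb E_{\nu'}[N(\sigma)]\pi')\ge(\mathbb P_{\nu'}(\tau\le t)-\delta)L-\log2$;*

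*(b) $\liminf_{\delta\to0}\mathbb P_{\nu'}(\tau>xL)\ge1-x/T^*(\nu')$ for every $x>0$;*

*(c) if $\mathbb E_{\nu'}[\tau]<\infty$, then $g(\mu',\mathbb E_{\nu'}[N(\tau)]\pi')\ge L-2$.*

*Proof.* Apply (7) with $\nu=(\lambda,\pi')$, $\lambda\in\mathrm{Alt}(\mu')$ and $B=\{\tau\le t,\hat a=a^*(\mu')\}$. Correctness gives $\mathbb P_\nu(B)\le\delta$ and $\mathbb P_{\nu'}(B)\ge\mathbb P_{\nu'}(\tau\le t)-\delta$. Taking the infimum over $\lambda$ proves (a).

The left side of (a) is at most $t/T^*(\nu')$, so $t=\lfloor xL\rfloor$ gives (b). For (c), let $t\to\infty$ and use $\delta L+\log2\le2$. ∎

**Proof of Theorem 1.** Fix $x<x'<T^\dagger(\nu)$ and $c>0$. By (3), there is an instance $\nu'\ll\nu$ with $T^*(\nu')\ge x'$ and $C(\nu',\nu)\le c$.

By asymptotic optimality, $\mathbb E_{\nu'}[N(\tau)]/L$ is bounded for small $\delta$, and each of its limit points $n$ has $|n|\le T^*(\nu')$. Lemma 7(c) gives $g(\mu',n\pi')\ge1$, so $n\in\mathcal P(\nu')$. Therefore

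$$
\limsup_{\delta\to0}\frac1L\sum_e\mathbb E_{\nu'}[N_e(\tau)]D_e(\nu',\nu)\le c.
$$

Apply (7) with $t=\lfloor xL\rfloor$ and $B=\{\tau>t\}$. By Lemma 7(b),

$$
\limsup_{\delta\to0}\frac1L\log\frac1{\mathbb P_\nu(\tau>xL)}\le\frac{c}{1-x/x'}.
$$

Letting $c\to0$ concludes the proof. ∎

The next lemma makes a chosen mediator look like the only useful one. Call $p\in\Sigma_K$ *exceptional* if $K=2$ and $p=(\frac12,\frac12)$.

**Lemma 8.** *Let $\mu'$ have a unique best arm, let $p\in\Sigma_K$ be positive and not exceptional, and let $e\in[E]$. There are a positive instance $\nu'=(\mu',\pi')$ with $\pi'_e=p$ and a constant $\kappa>0$ such that*

$$
g(\mu',n\pi')\le\Big(|n|-\kappa\sum_{f\ne e}n_f\Big)g(\mu',p)\qquad\text{for all }n\in\mathbb R_+^E.\tag{8}
$$

*Consequently, $T^*(\nu')=1/g(\mu',p)$, and the only oracle plan is supported on $e$. Every correct strategy with $\mathbb E_{\nu'}[\tau]<\infty$ satisfies*

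$$
\kappa\sum_{f\ne e}\mathbb E_{\nu'}[N_f(\tau)]\le\mathbb E_{\nu'}[\tau]-T^*(\nu')(L-2).\tag{9}
$$

*Proof.* We give all mediators $f\ne e$ the same policy $v$.

If $K\ge3$, let the pair $\{a,b\}$ attain the minimum in (1) for $g(\mu',p)$. Set $v_a=p_a/2$ and $v_b=p_b/2$, and spread the remaining mass evenly over the other arms. Evaluating (1) at this pair gives (8) with $\kappa=1/2$.

If $K=2$, assume by symmetry that $p_1<p_2$, and set $v_1=p_1/2$. We have

$$
\frac{w_1w_2}{w_1+w_2}=\min_z\big(w_1z^2+w_2(1-z)^2\big)\le p_2^2w_1+p_1^2w_2,
$$

with equality at $w=p$. The linear form on the right is strictly smaller at $v$ than at $p$, which gives (8).

The claims on $T^*(\nu')$ and on the plan follow from (8). Inequality (9) follows from (8) and Lemma 7(c). ∎

We also need a compactness lemma. It shows that checking a bounded part of a plan is enough to check all of it.

**Lemma 9.** *Let $\nu,\nu^j\in\mathcal I$ with $\nu^j\ll\nu$, let $n^j\in\mathcal P(\nu^j)$, and let $\eta>0$. Suppose that*

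$$
\sum_e\min\{n^j_e,\eta\}D_e(\nu^j,\nu)\to0.
$$

*Then, along a subsequence, $\mu^j\to\mu$ and $n^j\to n\in\mathbb R_+^E$. The support $S$ of $n$ is covering, and*

$$
|n|=T^*(\mu,\pi_S),\qquad g(\mu,n\pi)\ge1,\qquad\sum_en^j_eD_e(\nu^j,\nu)\to0.
$$

*Proof.* Pass to a subsequence on which $n^j\to n\in[0,\infty]^E$ and the best arm $b$ of $\mu^j$ is constant. Let $S=\{e:n_e>0\}$, and let $A$ be the set of arms that have positive probability under some $\pi_e$ with $e\in S$. For $e\in S$, we have $D_e(\nu^j,\nu)\to0$. By (6), $\pi^j_e\to\pi_e$ for $e\in S$, and $\mu^j_a\to\mu_a$ for $a\in A$.

We claim that $A=[K]$. Let $w^j=n^j\pi^j$ and $a\notin A$. Since $\nu^j\ll\nu$, only mediators outside $S$ contribute to $w^j_a$. These satisfy $n^j_e\to0$ and $n^j_eD_e(\nu^j,\nu)\to0$. Hence $w^j_a\to0$ and $w^j_a(\mu^j_a-\mu_a)^2\to0$. It follows that $w^j_a(\mu^j_a-z_j)^2\to0$ for every bounded sequence $z_j$.

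If $A\ne[K]$, there is an arm $a\ne b$ with $\{a,b\}\not\subseteq A$. If one arm of this pair is in $A$, let $z_j$ be its mean under $\mu^j$. Otherwise, let $z_j=0$. Evaluating (1) at this pair and at $z_j$ gives $g(\mu^j,w^j)\to0$. This contradicts $g(\mu^j,w^j)\ge1$ and proves the claim.

Thus $S$ is covering and $\mu^j\to\mu$. By continuity,

$$
|n^j|=T^*(\nu^j)\le T^*(\mu^j,\pi^j_S)\to T^*(\mu,\pi_S)<\infty.
$$

So $n$ is finite and $w^j\to n\pi$, which gives $g(\mu,n\pi)\ge1$. Since $n$ is supported on $S$, this also gives $|n|\ge T^*(\mu,\pi_S)$. The last assertion follows from the hypothesis and the boundedness of $n^j$. ∎

**Proof of Proposition 2.** Choose instances $\nu^j\ll\nu$ with $C(\nu^j,\nu)\to0$ and $T^*(\nu^j)\to T^\dagger(\nu)$. Lemma 9, applied to any $n^j\in\mathcal P(\nu^j)$, gives $T^\dagger(\nu)=T^*(\mu,\pi_S)$ for a covering set $S$.

Now let $\nu$ be positive, and let $e$ maximize $T^*(\mu,\pi_{\{e\}})$. Since $S$ is nonempty, $T^\dagger(\nu)\le T^*(\mu,\pi_{\{e\}})$.

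For the reverse inequality, suppose first that $\pi_e$ is exceptional. Then it maximizes $g(\mu,\cdot)$ on $\Sigma_2$, so $T^*(\mu,\pi_{\{e\}})=T^*(\nu)\le T^\dagger(\nu)$. Otherwise, apply Lemma 8 with $\mu'=\mu$ and $p=\pi_e$. The resulting instance has $C(\nu',\nu)=0$ and $T^*(\nu')=T^*(\mu,\pi_{\{e\}})$. ∎

**Proof of Proposition 6.** Let $e$ be the worst mediator, as above. If $\pi_e$ is exceptional, then $T^\dagger=T^*$ and Lemma 7(b) suffices.

Otherwise, take the same $\nu'$, $t=\lfloor xL\rfloor$ and $B=\{\tau>t\}$. Since $D_e(\nu',\nu)=0$, inequality (9) shows that the left side of (7) is $O(r(L))$. By Lemma 7(b), $\mathbb P_{\nu'}(B)$ is bounded away from zero for small $\delta$. The claim follows from (7). ∎

### Helper Lemmas

Fix $\nu\in\mathcal I$, and let $\pi_{\min}$ be the smallest nonzero entry of $\pi$. With the convention $0\cdot\infty=0$, define the *deviation*

$$
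W(t)=\sum_eN_e(t)D_e(\hat\nu(t),\nu).
$$

The deviation of a batch is defined in the same way from its own data.

**Lemma 10.** *(a) For every sampling rule, every $t\ge1$ and every $y\in\mathbb R$,*

$$
\mathbb P_\nu(W(t)\ge y)\le(t+1)^de^{-yt/(t+1)}.
$$

*Conditionally on the past, the same bound holds for a batch whose size $t$ is fixed before it starts.*

*(b) Suppose that such a batch has size $O(L)$ and queries each mediator at least $m$ times. With probability $1-o(1/L)$, its empirical model is within $\xi=\pi_{\min}\epsilon_L/3$ of $\nu$ in every coordinate.*

*Proof.* (a) Generate the data from independent i.i.d. sequences: one sequence of arms for each mediator, and one sequence of rewards for each arm. With arm counts $M=N(t)\hat\pi(t)$,

$$
W(t)=\sum_eN_e(t)\,\mathrm{KL}(\hat\pi_e(t)\|\pi_e)+\sum_aM_a\frac{(\hat\mu_a(t)-\mu_a)^2}{2}.
$$

Let $\theta=t/(t+1)$. We bound $e^{\theta W(t)}$ by the sum of the same expression over all deterministic prefix lengths in $\{0,\dots,t\}^{E+K}$. Each summand is a product of independent factors.

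For $k$ draws from $\pi_e$, there are at most $(k+1)^K$ empirical distributions $p$, and each has probability at most $e^{-k\mathrm{KL}(p\|\pi_e)}$ (Cover and Thomas, 2006, Chapter 11). So each mediator factor has mean at most $(t+1)^K$. Each Gaussian factor has mean at most $(1-\theta)^{-1/2}=\sqrt{t+1}$. Hence $\mathbb E_\nu[e^{\theta W(t)}]\le(t+1)^d$, and Markov's inequality applies.

(b) If a policy entry is off by more than $\xi$, some $D_e$ is at least $2\xi^2$. If no policy entry is, but some mean is, then some $D_e$ is at least $\pi_{\min}\xi^2/4$ for $L\ge1$. In both cases the deviation is $\Omega(m\xi^2)=\Omega(L^{1/4})$, and (a) applies. ∎

Next, define

$$
R(\nu)=\inf_{\nu'}\max\Big\{G(\nu'),\ \max_eD_e(\nu',\nu)\Big\},
$$

where the infimum is over all models. If $\max_eD_e(\nu^j,\nu)\to0$, then $\nu^j\to\nu$ by (6), and so $G(\nu^j)\to G(\nu)>0$. Hence $0<R(\nu)\le G(\nu)$.

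With $k=\min_eN_e(t)$, we have $W(t)\ge k\max_eD_e(\hat\nu(t),\nu)$ and $Z(t)\ge kG(\hat\nu(t))$. Therefore

$$
\max\{W(t),Z(t)\}\ge R(\nu)\min_eN_e(t).\tag{10}
$$

**Lemma 11.** *Consider any sampling rule combined with (2), and write $t_x=\lfloor xL\rfloor$.*

*(a) The strategy is correct.*

*(b) If $\min_eN_e(t_x)\ge(x/\gamma-o(1))L$ surely for each $x>0$, then $Q_1(\nu)\le\gamma/R(\nu)$.*

*(c) For all $x,\epsilon>0$, there is $c>0$ such that, for small $\delta$,*

$$
\mathbb P_\nu\big(\tau>t_x,\ g(\mu,N(t_x)\pi)\ge(1+\epsilon)L\big)\le\delta^c.
$$

*(d) If the rule is round robin after time $\lceil L^2\rceil$ and $\mathbb P_\nu(\tau>xL)=o(1/L)$, then $\limsup_{\delta\to0}\mathbb E_\nu[\tau]/L\le x$.*

*Proof.* (a) A wrong recommendation at time $t$ means that $\mu\in\mathrm{Alt}(\hat\mu(t))$. Then $W(t)\ge Z(t)\ge\beta(t)$. By Lemma 10, this has probability at most $\delta/(t+1)^2$. These bounds sum to less than $\delta$.

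(b) Let $x>\gamma/R(\nu)$. Since $\beta(t_x)=(1+o(1))L$, inequality (10) shows that, for small $\delta$, $\tau>t_x$ implies $W(t_x)\ge\beta(t_x)$. This has probability at most $\delta$.

(c) By Lemma 10, it suffices to find $c'>0$ such that, for large $L$, the event implies $W(t_x)>c'L$. Suppose that no such $c'$ exists. Then there is a sequence of outcomes in the event with $L\to\infty$, $W(t_x)/L\to0$ and $N(t_x)/L\to n$.

The limit satisfies $g(\mu,n\pi)\ge1+\epsilon$, so its support is covering. By (6), $\hat\mu(t_x)\to\mu$ and $N(t_x)\hat\pi(t_x)/L\to n\pi$. Thus $Z(t_x)/L\to g(\mu,n\pi)>1$, which contradicts $Z(t_x)<\beta(t_x)$.

(d) For $t\ge t'=2\lceil L^2\rceil+2E$, we have $\min_eN_e(t)\ge t/(2E)$. For large $L$, we also have $\beta(t)<R(\nu)t/(2E)$ at all such $t$. By (10) and Lemma 10,

$$
\mathbb P_\nu(\tau>t)\le(t+1)^de^{-R(\nu)t/(4E)}\qquad\text{for }t\ge t'.
$$

Hence $\mathbb E_\nu[\tau]\le xL+t'\,\mathbb P_\nu(\tau>xL)+o(1)=xL+o(L)$. ∎

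These lemmas remain valid if $d$ is increased. They therefore apply to the strategy that always queries $e$, viewed on the one-mediator instance $(\mu,\pi_{\{e\}})$ when $\pi_e$ is positive. Let $R_e$ be the value of $R$ on that instance. By (b), this strategy has $Q_1\le1/R_e$. By (c) and (d), it is asymptotically optimal on one-mediator instances.

**Lemma 12.** *Suppose that $\omega$ is tracked from time $t_0$ to time $t$. There is $h\ge0$ such that*

$$
N(t)\ge h\omega\qquad\text{and}\qquad t\le\sum_e\max\{N_e(t_0),\,h\omega_e+1\}.
$$

*In particular, $h\ge t-t_0-E$.*

*Proof.* Let $h=\min_{e:\omega_e>0}N_e(t)/\omega_e$. This minimum is nondecreasing in time. If $e$ is queried after $t_0$, it attains the minimum just before its last query, so $N_e(t)\le h\omega_e+1$. Otherwise $N_e(t)=N_e(t_0)$. Summing over $e$ gives the result. ∎

### Algorithm Analysis (Arbitrary Sampling Rules)

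**Proof of Theorem 3.** We have $D_e(\nu',\nu)+g(\mu',\pi'_e)\ge R_e>0$ for every $\nu'$. So $\Lambda(s)\le1$ for $s\le\min_eR_e$, and $s_\infty>0$. The function $\Lambda$ is positive and convex, and hence continuous on $(0,s_\infty)$.

(a) Superadditivity and Proposition 2 give $g(\mu,N(t)\pi)\ge t/T^\dagger(\nu)$. By Lemma 11(c), $Q_0(\nu)\le T^\dagger(\nu)$.

Now fix $s<s'<s_\infty$. By the definition of $\Lambda$ and by continuity, every model $\nu'$ and every $e$ satisfy

$$
D_e(\nu',\nu)+\Lambda(s')\,g(\mu',\pi'_e)\ge s'.
$$

Take $\nu'=\hat\nu(t)$, multiply by $N_e(t)$ and sum over $e$. Superadditivity gives $W(t)+\Lambda(s')Z(t)\ge s't$. Thus $\tau>t$ implies $W(t)\ge s't-\Lambda(s')\beta(t)$. By Lemma 10,

$$
\mathbb P_\nu(\tau>t)\le(t+1)^{d+(d+2)\Lambda(s')}\,e^{\Lambda(s')L-s'(t-1)}.
$$

It follows that

$$
\mathbb E_\nu[e^{s\tau}]=1+(e^s-1)\sum_{t\ge0}e^{st}\,\mathbb P_\nu(\tau>t)=O\big(e^{\Lambda(s')L}\big).
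$$

Letting $s'\downarrow s$ proves (a).

(b) Fix $e$, $\mu'$ and $p$ as in Lemma 8, and let $\nu'$ be the resulting instance. Asymptotic optimality and (9) give

$$
\mathbb E_{\nu'}[\tau]/L\to1/g(\mu',p),\qquad \mathbb E_{\nu'}[N_f(\tau)]=o(L)\quad\text{for }f\ne e.
$$

All the divergences $D_f(\nu',\nu)$ are finite, since $\nu$ is positive. Apply the Donsker–Varadhan inequality $\log\mathbb E_P[e^X]\ge\mathbb E_{P'}[X]-\mathrm{KL}(P'\|P)$ to $X=s\min\{\tau,t\}$, and let $t\to\infty$. This gives

$$
\log\mathbb E_\nu[e^{s\tau}]\ge s\,\mathbb E_{\nu'}[\tau]-\sum_f\mathbb E_{\nu'}[N_f(\tau)]D_f(\nu',\nu)
=\Big(\frac{s-D_e(\nu',\nu)}{g(\mu',p)}+o(1)\Big)L.
$$

Take the supremum over $e$, $\mu'$ and $p$. By continuity, omitting the exceptional $p$ does not change it. ∎

**Proof of the bounds in Section 3.1.** The last row follows from Theorem 1 and Proposition 2. For the other rows, let $\nu'$ be any model and write $\pi'_1=p=(\frac12+u,\frac12-u)$. Use Pinsker's inequality and $(\mu'_a-\mu_a)^2+(\mu'_a-z)^2\ge(\mu_a-z)^2/2$ to obtain

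$$
D_1(\nu',\nu)+g(\mu',p)\ge2u^2+\frac14\min_z\sum_ap_a(\mu_a-z)^2=2u^2+\frac14\Big(\frac14-u^2\Big)\ge\frac1{16}.
$$

Hence $R(\nu)\ge R_1\ge1/32$, and Lemma 11(b) gives the bounds $32$ and $64$. Always querying mediator 1 is asymptotically optimal for this $\pi$, because $(\frac12,\frac12)$ maximizes $g(\mu,\cdot)$ for every $\mu\in\mathbb R^2$. ∎

### Algorithm Analysis (Audit and Stop)

**Proof of Theorem 4.** Correctness follows from Lemma 11(a). Throughout, let $t=\lfloor xL\rfloor$, which precedes the switch to round robin when $\delta$ is small.

After the audit, $N_e\le L\bar n_e+2m+1$ for every $e$. Suppose that the audit passes and that $t>L|\bar n|+E(2m+1)$. Lemma 12 then gives $t\le\max\{L|\bar n|,h\}+E(2m+1)$, so

$$
N(t)\ge\big(t-E(2m+1)\big)\,\bar n/|\bar n|.\tag{11}
$$

*Expectation.* Let $x>T^*(\nu)$. By Lemma 10(b), with probability $1-o(1/L)$, both $\nu^{\rm p}$ and $\nu^{\rm a}$ are within $\xi$ of $\nu$. In particular, $\nu^{\rm p}\in\mathcal I$ for large $L$.

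On this event the audit passes. The means differ by at most $2\xi\le\epsilon_L$. Zero entries of $\pi$ are zero in both estimates. Each nonzero entry satisfies $\pi_e(a)+\xi\le(1+\epsilon_L)(\pi_e(a)-\xi)$.

By continuity, uniformly on this event, $|\bar n|\to T^*(\nu)$ and $g(\mu,\bar n\pi)\ge1-o(1)$. So (11) gives $g(\mu,N(t)\pi)\ge(x/T^*(\nu)-o(1))L$. Lemma 11(c) yields $\mathbb P_\nu(\tau>xL)=o(1/L)$. Lemma 11(d), with $x\downarrow T^*(\nu)$, proves asymptotic optimality.

*Tail.* Let $x>\max\{T^\dagger(\nu),T^*(\nu)+2E\eta\}$. We only consider outcomes in which all batch models are $\ll\nu$, which holds almost surely.

We claim that there is $c>0$ with the following property. If $L\ge1/c$ and the audit and repair batches, when performed, have deviation at most $cL$, then $g(\mu,N(t)\pi)\ge(1+c)L$. Both batches have size $O(L)$. Hence the claim, Lemma 10(a) and Lemma 11(c) together give $Q_0(\nu)\le x$.

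Suppose that the claim fails. Then there is a sequence of outcomes with $L\to\infty$, batch deviations $o(L)$, and

$$
\limsup g(\mu,N(t)\pi)/L\le1.\tag{12}
$$

Along a subsequence, one of the following two cases always occurs.

*Case 1: the strategy repairs.* Every mediator receives at least $\eta L$ queries in the repair batch, so $\nu^{\rm r}\to\nu$ by (6). By continuity, the tracked weights satisfy $g(\mu,\omega\pi)\to G(\nu)$. Tracking starts by time $2E\eta L+o(L)$. Lemma 12 gives

$$
\liminf g(\mu,N(t)\pi)/L\ge(x-2E\eta)/T^*(\nu)>1,
$$

which contradicts (12).

*Case 2: the audit passes.* Then $\|\pi^{\rm p}_e-\pi^{\rm a}_e\|_1\le2\epsilon_L$. The map $\mathrm{KL}(\cdot\|\pi_e)$ is uniformly continuous on the distributions supported within the support of $\pi_e$. So its values at $\pi^{\rm p}_e$ and $\pi^{\rm a}_e$ differ by $o(1)$. The audit conditions also give

$$
\frac12\sum_a\pi^{\rm p}_e(a)(\mu^{\rm p}_a-\mu_a)^2\le\epsilon_L^2+2\sum_a\pi^{\rm a}_e(a)(\mu^{\rm a}_a-\mu_a)^2.
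$$

Thus $D_e(\nu^{\rm p},\nu)\le4D_e(\nu^{\rm a},\nu)+o(1)$. Since the audit has deviation $o(L)$,

$$
\sum_e\min\{\bar n_e,\eta\}D_e(\nu^{\rm p},\nu)\to0.
$$

By Lemma 9, along a further subsequence, $\mu^{\rm p}\to\mu$ and $\bar n\to n$, with $g(\mu,n\pi)\ge1$ and $\sum_e\bar n_eD_e(\nu^{\rm p},\nu)\to0$. By (4), $C(\nu^{\rm p},\nu)\to0$. Definition (3) then gives

$$
|n|=\lim T^*(\nu^{\rm p})\le T^\dagger(\nu)<x.
$$

Now (11) yields $\liminf g(\mu,N(t)\pi)/L\ge x/|n|>1$, which again contradicts (12). This proves the claim.

*Known policies.* The same proof applies with $\pi^{\rm p}=\pi$. In Case 2, $\mu^{\rm p}\to\mu$ now gives $|n|=T^*(\nu)$. It therefore suffices to take $x>T^*(\nu)+2E\eta$. ∎

### Algorithm Analysis (Expectation versus High Probability)

**Lemma 13.** *Every $\nu\in\mathcal I$ satisfies $Q_1^*(\nu)\ge1/R(\nu)$.*

*Proof.* Fix a correct strategy and $0<x<1/R(\nu)$. There is a model $\nu'$ with $xG(\nu')<1$ and $x\max_eD_e(\nu',\nu)<1$. Mixing a small amount of $\pi$ into $\pi'$ and perturbing $\mu'$ preserves both inequalities, so we may assume that $\nu'\in\mathcal I$. Choose $\theta$ with $x\max_eD_e(\nu',\nu)<\theta<1$.

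Let $Y$ be the log-likelihood ratio of $\nu'$ to $\nu$ at time $t=\lfloor xL\rfloor$. Under $\nu'$, it equals $\sum_eN_e(t)D_e(\nu',\nu)$ plus a martingale whose increments have bounded conditional variance. By Chebyshev's inequality, $\mathbb P_{\nu'}(Y\le\theta L)\to1$. Using Lemma 7(b),

$$
\mathbb P_\nu(\tau>t)\ge e^{-\theta L}\,\mathbb P_{\nu'}(\tau>t,\ Y\le\theta L)\ge\delta^\theta\big(1-xG(\nu')-o(1)\big).
$$

This exceeds $\delta$ when $\delta$ is small, so $Q_1(\nu)\ge x$. ∎

**Proof of Theorem 5.** *Sufficiency.* Run the pilot of Section 4, and let $\omega$ maximize $g(\mu^{\rm p},\omega\pi^{\rm p})$. The function $\sum_e\max\{\omega_e/\alpha,1/\gamma\}$ is convex in $\omega$, so it is maximized at a vertex of $\Sigma_E$. By (5), it is at most one. Normalizing therefore gives $\omega'\in\Sigma_E$ with $\omega'_e\ge\max\{\omega_e/\alpha,1/\gamma\}$. Track $\omega'$, switch to round robin after time $\lceil L^2\rceil$, and stop by (2).

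By Lemma 12, $N(\lfloor xL\rfloor)\ge(xL-o(L))\omega'$. Lemmas 11(b) and 13 give $Q_1(\nu)\le\gamma/R(\nu)\le\gamma Q_1^*(\nu)$. By Lemma 10(b), with probability $1-o(1/L)$, we have $g(\mu,\omega'\pi)\ge G(\nu)/\alpha-o(1)$. Parts (a), (c) and (d) of Lemma 11 then show that the strategy is $\alpha$-optimal.

*Necessity.* Suppose that a strategy has both properties. We construct an instance on which only mediator 1 plays arm $K$, and does so rarely. The strategy must keep querying every mediator, because any of them might play arm $K$ much more often.

*Step 1: the instances.* Fix $\epsilon>0$ and set

$$
\rho=1+\epsilon,\qquad x_0=\gamma\rho^2K,\qquad T=\rho x_0/\epsilon,\qquad x_i=\rho^ix_0.
$$

Choose $I$ such that $\alpha\rho T/x_I\le1-1/\rho$. For $0\le i\le I$, let $\ell_i=\gamma\rho^2/x_i$ and $p_i=1-e^{-\ell_i}\le1/K$.

Let $u_p\in\Sigma_K$ give mass $p$ to arm $K$ and mass $(1-p)/(K-1)$ to every other arm. Take $\mu=(\Delta,0,\dots,0)$ and $q=2/(T\Delta^2)$, where $\Delta$ is a large constant that does not depend on $\delta$.

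In the instance $\nu'=(\mu,\pi')$, mediator 1 has policy $u_q$ and all other mediators have policy $u_0$. The instance $\nu^{e,i}$ is obtained from $\nu'$ by replacing the policy of mediator $e$ with $u_{p_i}$. For large $\Delta$, we have $q\le\min_ip_i$ and

$$
T^*(\nu')\le\frac2{\Delta^2}\Big(\frac1q+\frac{K-1}{1-q}\Big)\le\rho T.
$$

*Step 2: for large $\Delta$, $Q_1^*(\nu^{e,i})\le\rho/\ell_i$ for all $e$ and $i$.* Consider the strategy that always queries $e$. It suffices to show that $R_e\ge\ell_i/\rho$ on $\nu^{e,i}$.

If $v\in\Sigma_K$ has $v_a=0$, then $\mathrm{KL}(v\|u_{p_i})\ge-\log(1-u_{p_i}(a))\ge\ell_i$. So, on the compact set $\{v:\mathrm{KL}(v\|u_{p_i})\le\ell_i/\rho\}$, all coordinates are at least some $\kappa>0$ that does not depend on $\Delta$.

Now let $\nu''$ be a model with $D_e(\nu'',\nu^{e,i})\le\ell_i/\rho$. Then $\|\mu''-\mu\|_\infty\le\sqrt{2\ell_i/\kappa}$. For large $\Delta$,

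$$
g(\mu'',\pi''_e)\ge\frac\kappa4\Big(\Delta-2\sqrt{2\ell_i/\kappa}\Big)^2\ge\ell_i.
$$

This proves the bound on $R_e$. There are finitely many pairs $(e,i)$, so we can fix one $\Delta$ that works for all of them.

*Step 3: every mediator receives a constant share.* Let $t_i=\lfloor x_iL\rfloor$. By Step 2, $Q_1(\nu^{e,i})\le\gamma\rho/\ell_i<x_i$. Hence $\mathbb P_{\nu^{e,i}}(\tau>t_i)\le\delta$ for small $\delta$.

Since $u_{p_i}\ge e^{-\ell_i}\pi'_e$ entrywise, a change of measure gives

$$
\delta\ge\mathbb E_{\nu'}\big[\mathbf 1\{\tau>t_i\}\,e^{-\ell_iN_e(t_i)}\big].
$$

Consequently,

$$
\mathbb P_{\nu'}\Big(\tau>t_i,\ N_e(t_i)\le\frac{x_iL}{\gamma\rho^3}\Big)\le\delta^{1-1/\rho}\to0.
$$

Let $\sigma=\min\{\tau,t_I\}$, and suppose that none of these finitely many events occurs. If $\sigma>x_0L$, choose $i$ with $x_iL<\sigma\le\rho x_iL$. Then $N_e(\sigma)\ge N_e(t_i)\ge\sigma/(\gamma\rho^4)$ for every $e$. In all cases, $N_e(\sigma)\ge\sigma/(\gamma\rho^4)-x_0L$.

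Let $n$ be a limit point of $\mathbb E_{\nu'}[N(\sigma)]/L$. Since $\sigma/L$ is bounded,

$$
n_e\ge\frac{|n|}{\gamma\rho^4}-x_0\qquad\text{for every }e.\tag{13}
$$

*Step 4: mediator 1 receives a share of about $1/\alpha$.* By $\alpha$-optimality, $|n|\le\alpha\rho T$. Markov's inequality and the choice of $I$ give $\liminf\mathbb P_{\nu'}(\tau\le t_I)\ge1/\rho$. Only mediator 1 plays arm $K$, so Lemma 7(a) and (1) give

$$
\frac1\rho\le g(\mu,n\pi')\le\frac{qn_1\Delta^2}{2}=\frac{n_1}{T}.
$$

Thus $n_1/|n|\ge1/(\alpha\rho^2)$, and $x_0=\epsilon T/\rho\le\epsilon|n|$. By (13), $n_e/|n|\ge1/(\gamma\rho^4)-\epsilon$ for every $e$. Summing over the mediators,

$$
1\ge\max\Big\{\frac1{\alpha\rho^2},\ \frac1{\gamma\rho^4}-\epsilon\Big\}+(E-1)\Big(\frac1{\gamma\rho^4}-\epsilon\Big).
$$

Letting $\epsilon\to0$ gives (5). ∎
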